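# Exact Semidefinite Formulations of Quadratic Bayesian Persuasion: Six States or Four Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite prior, Sayin and Başar reduced Bayesian persuasion with quadratic costs to a completely positive program, whose semidefinite relaxation is exact up to four states. We ask when *some* semidefinite program is exact for all quadratic costs. Its constraints may depend on the prior, but not on the cost, and may use any number of auxiliary variables. We prove that such a program exists for every prior with at most $n$ states in $\mathbb R^m$ if and only if $n\le6$ or $m\le4$. For six states, it suffices to use $O(\log^2(1/\kappa))$ matrix inequalities of order at most five, where $\kappa$ is the smallest prior probability, and no size bound independent of the prior is possible. For seven states in $\mathbb R^5$, an open set of configurations has no exact program. In particular, the completely positive doubly stochastic matrices of order $n$ are semidefinite representable exactly when $n\le6$, although the completely positive cone already fails at order five.

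## I. Introduction

A sender who decides what a receiver learns can influence what she does. In [1], Kamenica and Gentzkow have characterized the sender's best policy through a convex envelope over beliefs. Computing that envelope is difficult even when the receiver estimates the state and the sender's cost is quadratic.

For this quadratic model, Rayo and Segal [2] have described which two-dimensional states are pooled at an optimum. In [3], Tamura has given a semidefinite program (SDP) that is exact for Gaussian priors. For general priors, [4] and [5] have developed duality theories.

In [6], Sayin and Başar have shown that, with $n$ states, the sender minimizes a linear function over the completely positive matrices whose row sums equal the prior. Such matrices also describe the welfare effects of information in [7]. Replacing complete positivity by nonnegativity and positive semidefiniteness gives an SDP relaxation, which is exact for $n\le4$ by [8].

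We ask whether four states is the limit of this relaxation only, or of semidefinite programming itself. Known results suggest the latter. In [9], Scheiderer has found convex semialgebraic sets that no SDP describes. In [10], Bodirsky, Kummer and Thom have shown that the copositive cone of order five is such a set, and hence so is its dual, the completely positive cone. Nishijima [11] has extended this to symmetric cones.

A sender, however, faces one prior and therefore one slice of the cone. We show that the slices behave differently from the cone.

| States | Exact SDP for the slice |
|---|---|
| $n\le4$ | The relaxation of [6] |
| $n=5$ | Exists, with size independent of the prior |
| $n=6$ | Exists for each prior, with no uniform size bound |
| $n\ge7$ | Exists for no prior of full support |

The sender's cost depends only on a linear image of the slice, which is simpler when the state has low dimension. We show that dimension four admits an exact SDP for any finite number of states, and that seven states in dimension five can prevent one.

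The main work is at the threshold. For six states, we prove that the errors in relaxing two complementary signals can be made to cancel. For seven states, we recover the copositive cone of order five from the costs for which one fixed partition is optimal.

Section II states the problem and Section III gives the classification. Section IV relates it to other formulations, Section V contains examples, and Section VI concludes. The appendices prove the four propositions.

*Notation.* A prime denotes transposition, $\mathbf 1$ is the all-ones vector, $e_i$ is a coordinate vector, and $|a|$ is the $\ell_1$ norm. The symmetric and positive semidefinite matrices are $\mathbb S^n$ and $\mathbb S^n_+$. The completely positive cone $\mathcal{CP}^n$ is generated by the matrices $aa'$ with $a\ge0$. Its dual $\mathcal{COP}^n$ consists of the copositive matrices, those with $a'Ma\ge0$ for all $a\ge0$. A *zero* of a copositive $M$ is a vector $a\ge0$ with $a'Ma=0$.

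## II. Problem Formulation

The state takes values $z_1,\dots,z_n\in\mathbb R^m$ with probabilities $p_1,\dots,p_n>0$. Put $Z=[z_1\ \cdots\ z_n]$. The sender commits to a signaling rule $\pi(s|z)$, and the receiver responds with the posterior mean $\hat z$. Up to a constant, any expected sender cost that is quadratic in $(z,\hat z)$ equals $\mathbb E\{\hat z'V\hat z\}$ for some $V\in\mathbb S^m$ [6].

We identify a signal $s$ with the vector $a_s=(p_i\pi(s|z_i))_{i\le n}$. A rule is then a decomposition $p=\sum_s a_s$ into nonzero nonnegative vectors, and

$$\mathbb E\{\hat z\hat z'\}=Z\Xi_\pi Z',\qquad \Xi_\pi=\sum_s\frac{a_sa_s'}{|a_s|}.\tag{1}$$

By [6, Proposition 1], the matrices $\Xi_\pi$ form exactly the compact convex set

$$\mathcal K_p=\{\Xi\in\mathcal{CP}^n:\Xi\mathbf 1=p\},$$

and finitely many signals suffice. The inducible second moments and the optimal cost are

$$\mathcal M=\{Z\Xi Z':\Xi\in\mathcal K_p\},\qquad v(V)=\min_{S\in\mathcal M}\operatorname{tr}(VS).$$

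When $z_i=e_i$, we have $\mathcal M=\mathcal K_p$.

A set is *representable*, or a spectrahedral shadow, if it is an affine image of the intersection of some $\mathbb S^k_+$ with an affine subspace. We call $k$ the size of the representation. Representability is preserved by finite intersections, products and sums, by affine images and preimages, and by taking dual cones [13].

We say that the prior **admits an exact SDP** if $\mathcal M$ is representable. By duality, this is equivalent to representability of

$$\{(V,t):t\le v(V)\}.\tag{2}$$

Thus the definition also covers dual programs, in which $V$ enters the constraints affinely.

Our negative results use the theorem of [10] that **$\mathcal{COP}^5$ is not representable**.

## III. Main Result

**Theorem 1.**

*(a) Every prior with at most $n$ states in $\mathbb R^m$ admits an exact SDP if and only if $n\le6$ or $m\le4$.*

*(b) For any positive probability vector $p\in\mathbb R^n$, the set $\mathcal K_p$ is representable if and only if $n\le6$.*

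For the positive parts, we build representable subcones of $\mathcal{CP}^n$ that depend on $p$ and contain an optimal rule for every cost. We then show how the construction degenerates with the prior, and why none exists for seven states.

### A. Four Dimensions

A matrix of order at most four is completely positive if and only if it is nonnegative and positive semidefinite [8]. For a set $T$ of states, let $\mathcal D_T$ be the cone of nonnegative positive semidefinite matrices supported on $T\times T$. Then

$$\mathcal C_0=\mathbb R_+\,pp'+\sum_{\#T=\min(4,n)}\mathcal D_T$$

is a representable subcone of $\mathcal{CP}^n$.

**Proposition 1.** *If the affine hull of the states has dimension at most four, then*

$$\mathcal M=\{Z\Xi Z':\Xi\in\mathcal C_0,\ \Xi\mathbf 1=p\}.$$

*In particular, this holds when $m\le4$ or $n\le5$.*

*Proof.* See Appendix A. ∎

This is the elementary part of the classification. It combines [8] with the familiar principle that the cost must be convex along an optimal pool, as in [2].

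### B. Six States

With six states, $\mathcal C_0$ can miss every optimal rule. We will see that it is enough to add the two-signal rules that *separate* a pair of states, meaning that the two states never send the same signal. For the pair $\{5,6\}$, these rules are

$$a(x)=(p_1x_1,\dots,p_4x_4,p_5,0)',\qquad b(x)=p-a(x),\qquad x\in[0,1]^4.$$

We apply the standard semidefinite and product relaxation (see [14]) on suitable boxes. For $B=\prod_{i=1}^4[l_i,u_i]$, let $\mathcal R(B)$ be the cone of linear functionals $L$ on polynomials in $x$ of degree at most two such that

- $L(h^2)\ge0$ for every affine $h$;
- $L(gh)\ge0$ for all $g,h$ among the eight functions $x_i-l_i$ and $u_i-x_i$.

These conditions are one matrix inequality of order five and a fixed number of scalar inequalities.

Put $\kappa=\min_ip_i$, $\delta=1/400$ and $\eta=\kappa\delta/4$. Let $\mathcal J$ consist of those intervals $[(1+\delta)^{-r-1},(1+\delta)^{-r}]$, $r=0,1,\dots$, that meet $[\eta,1]$. Let $\mathcal B$ consist of the following boxes and their coordinate permutations:

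1. $[0,\eta]^3\times[0,1]$;
2. $[1-\eta,1]^3\times[0,1]$;
3. $(1-J_1)\times(1-J_2)\times J_3\times J_4$, where $J_1,\dots,J_4\in\mathcal J$ and at least two of these four intervals meet $[1/2,1]$.

There are $O(\log^2(1/\kappa))$ boxes. Applying $L$ entrywise, define

$$\mathcal C_{56}=\sum_{B\in\mathcal B}\ \sum_{(\alpha,\beta)\in\{(1,\kappa),(\kappa,1)\}}\bigl\{L(\alpha\,aa'+\beta\,bb'):L\in\mathcal R(B)\bigr\}.\tag{3}$$

Define $\mathcal C_{ij}$ in the same way for the other pairs.

**Proposition 2.** *For $n=6$ and every positive prior,*

$$\mathcal K_p=\Bigl\{\Xi\in\mathcal C_0+\sum_{i<j}\mathcal C_{ij}:\ \Xi\mathbf 1=p\Bigr\}.$$

*This representation uses $O(\log^2(1/\kappa))$ matrix inequalities of order at most five.*

*Proof.* See Appendix B. ∎

*Remark.* A functional in $\mathcal R(B)$ need not come from a measure on $B$, so it is not evident that (3) is completely positive. The reason is that $a(x)$ needs only $x\ge0$, while $b(x)$ needs only $x\le\mathbf 1$. Covariance in $x$ contributes the same matrix to both signals, so we can assign it to the signal that has room for it.

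### C. Dependence on the Prior

Proposition 1 has a fixed size for five states. For six states, every representation must grow along some sequence of priors.

**Proposition 3.** *Let $p^\varepsilon=(\varepsilon,\varepsilon,\varepsilon,\varepsilon,\varepsilon,1-5\varepsilon)'$. The smallest size of a representation of $\mathcal K_{p^\varepsilon}$ tends to infinity as $\varepsilon\downarrow0$.*

*Proof.* See Appendix C. ∎

### D. Seven States in Five Dimensions

Given any positive probability vector $p\in\mathbb R^7$, choose

$$P=p_1+p_2+p_3+p_6,\quad \sigma=p_6+p_7,\quad 0<\varepsilon\le\frac{P^2\sigma}{80},\quad \theta=P-\varepsilon.\tag{4}$$

**Proposition 4.** *Let $z_1,\dots,z_6\in\mathbb R^5$ be affinely independent, and define $z_7$ by*

$$\sum_{i=1}^7p_iz_i=\theta z_1+(1-\theta)z_4.\tag{5}$$

*Then $\mathcal M$ is not representable. The same holds for all sufficiently small perturbations of the seven states.*

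*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* Proposition 1 with $z_i=e_i$ and Proposition 2 represent $\mathcal K_p$ for $n\le6$, and hence also its linear images. Proposition 1 covers $m\le4$. Proposition 4 gives the converse in (a).

Since $\mathcal M$ is a linear image of $\mathcal K_p$, Proposition 4 also proves (b) for $n=7$. For $n>7$, require all off-diagonal entries outside the leading $7\times7$ block to vanish, and project onto that block. The result is a positive multiple of a seven-state slice, so $\mathcal K_p$ is not representable. ∎

The uniform prior gives the following special case.

**Corollary 1.** *The completely positive doubly stochastic matrices of order $n$ form a representable set if and only if $n\le6$.*

## IV. Relation to Other Formulations

### A. Conic Approximations

In [6], the authors have proposed approximating $\mathcal{CP}^n$ by polyhedral or semidefinite cones, such as those of [18], [19]. For the priors above, no fixed level of any such scheme is exact for all costs.

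**Corollary 2.** *Fix a prior as in Proposition 4. For every representable set $\mathcal C\subseteq\mathbb S^7$, there is a $V\in\mathbb S^5$ with*

$$\inf\{\operatorname{tr}(Z'VZ\,\Xi):\Xi\in\mathcal C,\ \Xi\mathbf 1=p\}\ne v(V).$$

Indeed, equality for all $V$ would make (2) the dual cone of a representable set. The corollary does not exclude accurate approximation, or a level chosen after $V$ is known.

### B. Formulations with a Variable Prior

In [14], Anstreicher and Burer have represented the convex hull of $(x,xx')$ over any polytope of dimension at most three, by summing completely positive blocks of order at most four. The cone $\mathcal C_0$ uses the same device.

Their distribution is free, whereas ours must average to a fixed prior. This restriction is essential. For $n\ge5$, the union of the sets $\mathcal K_p$ has dual cone $\mathcal{COP}^n$ and is not representable [10]. The prior therefore cannot be made an additional variable in Propositions 1 and 2.

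## V. Illustrative Examples

*Five states.* Take $z_i=e_i$ and the uniform prior. Let $V$ be the identity plus the adjacency matrix of the five-cycle. Then $2V-\mathbf 1\mathbf 1'$ is a permutation of the copositive Horn matrix, so $v(V)\ge1/2$. The five signals $(e_i+e_{i+2})/10$, with indices modulo five, attain this bound. Proposition 1 therefore returns $1/2$.

The relaxation of [6] returns at most $1/\sqrt5$. To see this, let $\varphi=(1+\sqrt5)/2$ and $b=1/(10+5\varphi)$. The circulant matrix with diagonal $\varphi b$, entries $b$ at cyclic distance two, and zeros elsewhere is feasible for that relaxation and has cost $1/\sqrt5$.

*Six states.* Take $z_i=e_i$, the uniform prior, and

$$a'Va=\sum_{i<j\le5}(a_i-a_j)^2+a_6(a_1+\dots+a_5).$$

Revealing only whether the state is $z_6$ costs zero. The only matrices in $\mathcal C_0$ with zero cost are multiples of $e_6e_6'$, which have the wrong row sums. Thus $\mathcal C_0$ alone is not exact.

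*Seven states.* The uniform prior on

$$e_1,\ \dots,\ e_5,\quad 0,\quad (2.999,\,-1,\,-1,\,2.001,\,-1)'$$

satisfies (4) and (5) with $\varepsilon=1/7000$. It admits no exact SDP.

## VI. Concluding Remarks

An exact SDP for quadratic persuasion is guaranteed with at most six states, or with finitely many states in at most four dimensions. Both bounds are sharp, and they fail together at seven states in dimension five.

The six-state construction has large constants and is not proposed as a practical algorithm. The true growth rate of its minimal size remains open, since Proposition 3 gives no rate. It would also be useful to characterize the individual configurations beyond the threshold that still admit an exact SDP.

## Appendix A. Proof of Proposition 1

The first claim collects standard facts: duality as in [4], [6], and an observation from [15].

**Claim 1.** *For every $V$, there is a $y\in\mathbb R^n$ such that*

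$$M=Z'VZ-\tfrac12(y\mathbf 1'+\mathbf 1y')\tag{6}$$

*is copositive, and a rule is optimal if and only if all its signals are zeros of $M$. The principal submatrix of $M$ on the support of any zero is positive semidefinite.*

*Proof.* The function

$$\phi(q)=\min\{\operatorname{tr}(Z'VZ\,\Xi):\Xi\in\mathcal{CP}^n,\ \Xi\mathbf 1=q\}$$

is finite, convex and positively homogeneous on $\mathbb R^n_+$. Let $y$ be a subgradient at the interior point $p$. Then $y'p=v(V)$, and $y'a\le\phi(a)\le a'Z'VZa/|a|$ for every nonzero $a\ge0$. Hence $M$ is copositive.

By (1), a rule costs $y'p+\sum_sa_s'Ma_s/|a_s|$, which gives the optimality criterion. Finally, a zero is an unconstrained local minimizer of the form in the coordinates of its support. ∎

We will use the following observation twice. Suppose that a closed convex cone $\mathcal C\subseteq\mathcal{CP}^n$ contains an optimal $\Xi_\pi$ for every $V$. Then

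$$\mathcal M=\{Z\Xi Z':\Xi\in\mathcal C,\ \Xi\mathbf 1=p\},\tag{7}$$

because both sides are compact convex sets with the same support function. Also, a finite sum of closed convex subcones of $\mathcal{CP}^n$ is closed, since the trace of a sum bounds each summand. In particular, $\mathcal C_0$ is closed.

Fix $V$ and an optimal rule. The posterior $a_s/|a_s|$ belongs to the polytope

$$\{q\ge0:\ \mathbf 1'q=1,\ Zq=Za_s/|a_s|\}.$$

Each vertex of this polytope is supported on affinely independent states. Splitting each posterior into vertices preserves its mean, and hence the cost. We may therefore assume that every signal has affinely independent support.

If all supports have at most four states, then $\Xi_\pi\in\mathcal C_0$. Otherwise, some support consists of five states that span the whole affine hull. For $\mathbf 1'x=0$, we have $x'Mx=(Zx)'V(Zx)$. Claim 1 thus shows that $z'Vz$ is convex on that hull. By Jensen's inequality, null signaling is optimal, and its matrix $pp'$ lies in $\mathcal C_0$. Now apply (7). ∎

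## Appendix B. Proof of Proposition 2

Take $z_i=e_i$, so that $\mathcal M=\mathcal K_p$.

**Claim 2.** *For every $V\in\mathbb S^6$, some optimal rule either has $\Xi_\pi\in\mathcal C_0$, or has two signals and separates a pair of states.*

*Proof.* Take $M$ from Claim 1 and an optimal rule. We are done if all supports have at most four states. Otherwise, relabel so that some support contains $\{1,\dots,5\}$. The leading $5\times5$ block of $M$ is then positive semidefinite.

Let $a$ be the sum of the signals whose sixth entry vanishes. They lie in the kernel of that block, so $a$ is a zero of $M$.

Every other signal is a positive multiple of a vector $(\xi,1)$. The function $\xi\mapsto(\xi,1)'M(\xi,1)$ is convex and nonnegative on $\mathbb R^5_+$, so its zero set there is convex. Hence the sum $b=p-a$ of these signals is also a zero.

If $b$ has full support, then $M\succeq0$ and $Mp=Ma+Mb=0$, so null signaling is optimal. Otherwise $b_j=0$ for some $j\le5$. The rule $p=a+b$ is then optimal and separates $j$ from $6$. ∎

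Call $\Gamma\in\mathbb S^4_+$ *realizable* if it is the covariance of a finitely valued nonnegative random vector with mean $\mathbf 1$. The realizable matrices form a convex set containing zero.

**Claim 3.** *Let $\Gamma\in\mathbb S^4_+$ satisfy $\Gamma_{12}\ge-1$ and $|\Gamma_{ij}|\le\delta$ for all other pairs $i<j$. Then $\Gamma$ is realizable.*

*Proof. Step 1: rank one.* Suppose that $c_ic_j\ge-1$ for all $i\ne j$. Take $\tau=\max_ic_i$ if this is positive, and a sufficiently small $\tau>0$ otherwise. The vectors $\mathbf 1+\tau c$ and $\mathbf 1-c/\tau$ are nonnegative. With respective probabilities $1/(1+\tau^2)$ and $\tau^2/(1+\tau^2)$, they realize $cc'$.

*Step 2: small off-diagonal entries.* Suppose that $\Gamma\ne0$ and $|\Gamma_{ij}|\le1/16$ for all $i\ne j$. Choose a largest diagonal entry $\Gamma_{kk}$ and put $c=\Gamma e_k/\sqrt{\Gamma_{kk}}$. Then $\Gamma-cc'\succeq0$ has zero $k$th row, and $|c_j|\le c_k$ for all $j$. For $i\ne k$,

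$$|c_ic_j|\le|c_i|c_k=|\Gamma_{ik}|.$$

So the off-diagonal entries of $cc'$ obey the current bound, and those of the remainder obey twice that bound.

Repeating this at most four times gives $\Gamma=\sum_rc^{(r)}c^{(r)\prime}$, where the $r$th term has off-diagonal entries bounded by $\omega_r=2^{r-1}/16$. Each $c^{(r)}c^{(r)\prime}/\omega_r$ is realizable by Step 1, and $\sum_r\omega_r<1$. Hence $\Gamma$ is realizable.

*Step 3: the general case.* We may assume $|\Gamma_{12}|>1/16$ and $\Gamma_{11}\ge\Gamma_{22}$, so that $\Gamma_{11}\ge|\Gamma_{12}|$. Put $c=\Gamma e_1/\sqrt{\Gamma_{11}}$. Then $c_1=\max_i|c_i|$ and $c_1c_2=\Gamma_{12}$, while $|c_ic_j|\le\delta$ for the other pairs. The remainder $\tilde\Gamma=\Gamma-cc'\succeq0$ has zero first row and off-diagonal entries bounded by $2\delta$.

If $\Gamma_{12}\ge-1/2$, then $2cc'$ and $2\tilde\Gamma$ are realizable by Steps 1 and 2, and so is their average $\Gamma$.

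If $\Gamma_{12}<-1/2$, realize $cc'$ by Step 1 with $\tau=c_1$. The atom $w=\mathbf 1-c/c_1$ has probability $\omega=\Gamma_{11}/(1+\Gamma_{11})>1/3$, and $w_2,w_3,w_4\ge1/2$. We can therefore write

$$\tilde\Gamma/\omega=\operatorname{diag}(w)\,\hat\Gamma\operatorname{diag}(w),$$

where $\hat\Gamma\succeq0$ has zero first row and off-diagonal entries bounded by $24\delta<1/16$. Let $U$ realize $\hat\Gamma$. Replacing the atom $w$ by $\operatorname{diag}(w)U$ preserves the mean and adds $\tilde\Gamma$ to the covariance. ∎

**Claim 4.** *The cone $\mathcal C_{56}$ is closed and contained in $\mathcal{CP}^6$.*

*Proof.* Let $L\in\mathcal R(B)$. If $L(1)=0$, positivity on squares gives $L(x_i)=0$. The inequality $L((x_i-l_i)(u_i-x_i))\ge0$ then gives $L(x_i^2)=0$, so $L=0$.

The $(5,5)$ entry of $L(\alpha aa'+\beta bb')$ is $\alpha p_5^2L(1)$. This linear map therefore vanishes at no nonzero point of the closed cone $\mathcal R(B)$, so its image is closed. It remains to prove that the image is completely positive.

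Normalize $L(1)=1$, and put $\mu=L(x)$ and $\Sigma=L(xx')-\mu\mu'\succeq0$. Every affine function that is nonnegative on $B$ is a nonnegative combination of the eight facet functions. Thus $\mu\in B$ and

$$l_i\mu_j\le L(x_ix_j)\le u_i\mu_j\qquad\text{for all }i,j.$$

In particular, the $j$th row of $\Sigma$ vanishes if $\mu_j=0$. We can write $\Sigma=\operatorname{diag}(\mu)\Gamma\operatorname{diag}(\mu)$, with zero rows in $\Gamma$ at such indices, where

$$\Gamma\succeq0,\qquad \Gamma_{ij}\ge-1,\qquad |\Gamma_{ij}|\le\frac{u_i-l_i}{l_i}\ \text{ if }l_i>0.\tag{8}$$

The same argument applies to $\mathbf 1-x$, with mean $\mathbf 1-\mu$, the same $\Sigma$, and the reflected box.

We construct random vectors $X\ge0$ and $Y\le\mathbf 1$, both with mean $\mu$, such that

$$\alpha\operatorname{Cov}(X)+\beta\operatorname{Cov}(Y)=(\alpha+\beta)\Sigma.\tag{9}$$

For a box of type 3, two sides have $(u_i-l_i)/l_i=\delta$. By (8) and Claim 3, there is an $X$ with covariance $\Sigma$. Two sides of the reflected box have the same property, which gives a $Y$ with covariance $\Sigma$.

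For type 1, take $X=\mu$. The reflected box has three sides equal to $[1-\eta,1]$, so all off-diagonal entries of its matrix $\Gamma$ are bounded by $2\eta$. Since

$$(1+\alpha/\beta)\,2\eta\le4\eta/\kappa=\delta,$$

Claim 3 applies to $(1+\alpha/\beta)\Gamma$. It gives a $Y$ with covariance $(1+\alpha/\beta)\Sigma$. Type 2 is symmetric.

The linear parts of $a(x)$ and $b(x)$ differ only in sign. Hence (9) implies

$$L(\alpha aa'+\beta bb')=\alpha\,\mathbb E\{a(X)a(X)'\}+\beta\,\mathbb E\{b(Y)b(Y)'\}.$$

Since $a(X)\ge0$ and $b(Y)\ge0$, this matrix is completely positive. ∎

To finish, we check that $\mathcal B$ covers $[0,1]^4$. Order the coordinates as $x_1\le\dots\le x_4$. If $x_3\le\eta$ or $x_2\ge1-\eta$, a box of type 1 or 2 contains $x$. Otherwise, $1-x_1$, $1-x_2$, $x_3$ and $x_4$ all lie in $[\eta,1]$, and at least two of them are at least $1/2$. A box of type 3 then contains $x$.

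Evaluation at $x\in B$ belongs to $\mathcal R(B)$. Moreover, $|a(x)|$ and $|b(x)|$ lie in $[\kappa,1]$, so $(1/|a(x)|,1/|b(x)|)$ is a nonnegative combination of $(1,\kappa)$ and $(\kappa,1)$. By (1), $\mathcal C_{56}$ contains the matrix of every two-signal rule that separates $5$ from $6$.

The same holds for every pair. Claims 2 and 4 and equation (7) complete the proof. ∎

## Appendix C. Proof of Proposition 3

We use the factorization method of [16] and the following rescaling theorem [17, Theorem 6]. If a finite matrix has entries $\operatorname{tr}(U_iW_j)\le\Delta$ with $U_i,W_j\in\mathbb S^r_+$, then the factors can be chosen with operator norms at most $\sqrt{r\Delta}$.

Suppose that $\mathcal K_{p^\varepsilon}$ has a representation of size $k$ along a sequence $\varepsilon\to0$. For a probability vector $x\in\mathbb R^5$, consider the two signals $a=(\varepsilon x,\sqrt\varepsilon)$ and $p^\varepsilon-a$. The leading $5\times5$ block of their matrix (1) is

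$$\Xi^\varepsilon(x)=\varepsilon^{3/2}\bigl(xx'+o(1)\bigr).$$

Let $N$ range over the copositive matrices of order five with entries in $[-1,1]$. Pairing $N$ with the leading block gives a nonnegative linear function on $\mathcal K_{p^\varepsilon}$.

Restrict the representation to the smallest face of $\mathbb S^k_+$ containing its feasible set, so that it is strictly feasible. By SDP duality, each such function equals $\operatorname{tr}(XW)+\beta$ in the lifted variable $X$, for some $W\succeq0$ and $\beta\ge0$. Choosing one lift for each $x$, we obtain

$$\varepsilon^{-3/2}\operatorname{tr}(N\Xi^\varepsilon(x))=\operatorname{tr}(U_x^\varepsilon W_N^\varepsilon),\qquad U_x^\varepsilon,W_N^\varepsilon\in\mathbb S^{k+1}_+.$$

Fix finitely many $x$ and $N$. For small $\varepsilon$, the left side is at most $2$. Rescaling and passing to a convergent subsequence gives

$$x'Nx=\operatorname{tr}(U_xW_N)\tag{10}$$

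on these finite sets, with positive semidefinite factors of norm at most $\sqrt{2(k+1)}$. The bound does not depend on the finite sets. By Tychonoff's theorem, (10) holds for all $x$ and $N$ with a single choice of factors. Therefore

$$\mathcal{COP}^5=\{N:\ \exists\,W\succeq0\text{ with }x'Nx=\operatorname{tr}(U_xW)\text{ for all probability vectors }x\}.$$

The equations define a linear subspace of pairs $(N,W)$. Thus $\mathcal{COP}^5$ is representable, contrary to [10]. ∎

## Appendix D. Proof of Proposition 4

Suppose that $\mathcal M$ is representable. Consider the partition with signals

$$\bar a=(p_1,p_2,p_3,0,0,p_6,0)',\qquad\bar b=p-\bar a.$$

Let $\mathcal F$ be the cone of matrices $M$ of the form (6), with $y'p\le v(V)$, that satisfy

$$(M\bar a)_i=0\ \text{ for }i\in\{1,2,3,6\},\qquad(M\bar b)_i=0\ \text{ for }i\in\{4,5,7\}.\tag{11}$$

Since (2) is representable, so is $\mathcal F$.

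Put $\nu=\theta e_1+(1-\theta)e_4\in\mathbb R^5$ and $\lambda=p-(\nu,0,0)$. By (5), $\lambda$ spans the space of solutions of $Z\lambda=0$, $\mathbf 1'\lambda=0$.

**Claim 5.** *Every member of $\mathcal F$ is copositive. Conversely, a copositive $M$ that satisfies (11) and $M\lambda\in\mathbb R\mathbf 1$ belongs to $\mathcal F$.*

*Proof.* For a matrix of the form (6), the condition $y'p\le v(V)$ says that $\operatorname{tr}(M\Xi)\ge0$ on $\mathcal K_p$.

Let $M\in\mathcal F$. Split a nonzero $x\ge0$ as $x^a+x^b$ according to the partition. For small $\tau>0$, use the signals $\tau x$, $\bar a-\tau x^a$ and $\bar b-\tau x^b$. By (11),

$$0\le\operatorname{tr}(M\Xi_\pi)=\tau\,x'Mx/|x|+O(\tau^2).$$

Hence $M$ is copositive.

Conversely, suppose that $M\lambda\in\mathbb R\mathbf 1$. The form $M$ on $\mathbf 1^\perp$ descends to $\mathbf 1^\perp/\mathbb R\lambda$, which $Z$ identifies with $\mathbb R^5$. So $M$ agrees with some $Z'VZ$ on $\mathbf 1^\perp$, and it therefore has the form (6). Copositivity gives $\operatorname{tr}(M\Xi)\ge0$ on $\mathcal K_p$. ∎

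Let $\mathcal E$ be the cone of leading $5\times5$ blocks of members of $\mathcal F$. It is representable and lies in $\mathcal{COP}^5$. Write $G=\{1,2,3\}$ and $H=\{4,5\}$.

**Claim 6.** *The cone $\mathcal E$ contains every $N\in\mathcal{COP}^5$ such that*

$$N_{GG}\succeq0,\quad N_{HH}\succeq0,\quad\max_{i,j}|N_{ij}|=N_{11}=1,\quad N_{44}\le\theta^2/2.$$

*Proof.* Put $g=N\nu$, so that $|g_i|\le1$, and define

$$c=\frac{\theta^2-(1-\theta)^2N_{44}}{2\varepsilon},\qquad\rho=c\mathbf 1+g,\qquad\gamma=c(1+\varepsilon)+(1-\theta)g_4.$$

Since $\theta\ge P/2$, (4) gives $c\ge P^2/(16\varepsilon)\ge5/\sigma$.

For $x\in\mathbb R^7$, let $\alpha=x_6/p_6$ and $\beta=x_7/p_7$. Let $\tilde x$ consist of the first five entries of $x-\alpha\bar a-\beta\bar b$. Define $M$ by

$$x'Mx=\tilde x'N\tilde x+2\beta\,\rho_G'\tilde x_G+2\alpha\,\rho_H'\tilde x_H+2\gamma\alpha\beta.\tag{12}$$

Its leading block is $N$. On vectors supported in $\{1,2,3,6\}$, the form equals $\tilde x_G'N_{GG}\tilde x_G$, which is invariant under adding multiples of $\bar a$. The same holds for the other cell and $\bar b$. This proves (11).

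The coordinates $(\tilde x,\alpha,\beta)$ of $\lambda$ are $(-\nu,1,1)$, and $\theta g_1-(1-\theta)g_4=2c\varepsilon$. Hence

$$\begin{aligned}\lambda'Mx&=c\,\mathbf 1'\tilde x+\alpha\bigl(\gamma-(1-\theta)\rho_4\bigr)+\beta(\gamma-\theta\rho_1)\\&=c\bigl(\mathbf 1'\tilde x+\alpha P+\beta(1-P)\bigr)=c\,\mathbf 1'x.\end{aligned}$$

Thus $M\lambda=c\mathbf 1$, and it remains to prove copositivity.

Fix $x\ge0$ and put $R=\alpha|x_H|+\beta|x_G|+\alpha\beta$. Let $\|\cdot\|$ denote the seminorms defined by $N_{GG}$ and $N_{HH}$. Both are bounded by the $\ell_1$ norm. Evaluating $N$ at $(\tau x_G,x_H/\tau)$ and taking the infimum over $\tau>0$ gives

$$\|x_G\|\,\|x_H\|+x_G'N_{GH}x_H\ge0.$$

We have $|\tilde x_G-x_G|\le\alpha$ and $|\tilde x_H-x_H|\le\beta$. Replacing $x$ by $\tilde x$ therefore changes each of the two terms by at most $R$, so

$$\tilde x'N\tilde x\ge2\bigl(\|\tilde x_G\|\,\|\tilde x_H\|+\tilde x_G'N_{GH}\tilde x_H\bigr)\ge-4R.$$

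Among the remaining terms of (12), those involving $c$ sum to

$$2c\bigl(\beta|x_G|+\alpha|x_H|+(\sigma+\varepsilon)\alpha\beta\bigr)\ge2c\sigma R\ge10R.$$

Those involving $g$ have absolute value at most

$$2\bigl(\beta|x_G|+\alpha|x_H|+2\alpha\beta\bigr)\le4R.\tag{13}$$

Hence $x'Mx\ge2R\ge0$, and Claim 5 applies. ∎

We now use Hildebrand's classification [12], as stated in [20, Theorem 2.2]. Every generator of an extreme ray of $\mathcal{COP}^5$ is either a sum of a positive semidefinite and a nonnegative matrix, or a simultaneous row and column permutation of $D_0T(\psi)D_0$. Here $D_0$ is positive diagonal, and $T(\psi)$ is the symmetric matrix with

$$T_{ii}=1,\qquad T_{i,i+1}=-\cos\psi_i,\qquad T_{i,i+2}=\cos(\psi_i+\psi_{i+1}),$$

where indices are taken modulo five, $\psi_i\ge0$ and $\sum_i\psi_i<\pi$. The Horn matrix is $T(0)$.

The block of $T(\psi)$ on any three consecutive indices is a Gram matrix of planar unit vectors, so it is positive semidefinite. Take a generator $N$ of the second kind. After undoing the permutation, shifting cyclically and scaling, we may assume that $N_{11}=1$ is its largest diagonal entry. With $D=\operatorname{diag}(1,1,1,\theta/2,1)$, the matrix $DND$ then satisfies Claim 6.

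The cone $\mathcal{COP}^5$ is generated by its extreme rays. Consequently,

$$\mathcal{COP}^5=\mathbb S^5_++(\mathbb S^5\cap\mathbb R^{5\times5}_+)+\sum_\Pi\Pi D^{-1}\mathcal E\,D^{-1}\Pi',$$

where $\Pi$ ranges over the permutation matrices. The right side is representable, contrary to [10].

Finally, perturb the states. The dependency $\lambda$, normalized by $\lambda_7=p_7$, changes continuously, and Claim 5 remains valid. For the form (12), the condition $M\lambda=c\mathbf 1$ is a system of seven linear equations in the seven unknowns $(\rho,\gamma,c)$.

At the original states this system is nonsingular: for $N=0$, it forces $\rho=c\mathbf 1$, $\gamma=c(1+\varepsilon)$ and $2c\varepsilon=0$. A sufficiently small perturbation therefore changes $\gamma$ and each $\rho_i$ by at most $1/2$, uniformly over the matrices $N$ in Claim 6. By the estimate (13), $x'Mx$ changes by at most $2R$, so it stays nonnegative. Claim 6 still holds, and the same contradiction follows. ∎
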